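# Long-range Propagation with Learnable Geometry and Unitary Operators: Routing Is Unobstructed, Mixing Is Governed by Treewidth

Claude

*Autonomous unpublished manuscript*

## Abstract

Quantum walks driven by a learned node-level bias have been proposed as a remedy for oversquashing in Graph Neural Networks. We study what the topology of a graph still forbids once the bias and the depth are unrestricted. For routing, there is no obstruction: on every connected graph, a single layer realizes any pairing of nodes at mutual distance at least $r$, with error $O(1/r)$ for all pairs at once. For mixing, bottlenecks are an absolute obstruction. Across a cut of rank $s$ in an $n$-node graph, an explicit symmetric unitary on $O(s\log^2 n)$ nodes stays at constant distance from every contractive spectral filter, whatever the weights and the depth. Conversely, in a bounded-degree graph of treewidth $w$, a bias of polynomial size approximates any symmetric unitary on a fixed set of $w^{\Omega(1)}$ nodes. On bounded-degree graphs, the mixing capacity of the architecture is therefore polynomially equivalent to treewidth, up to logarithmic factors.

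## 1 Introduction

Oversquashing is the loss of information that Graph Neural Networks (GNNs) suffer when many messages must cross a narrow part of a graph (Alon and Yahav, 2021). Berlureau (2025) proposed to counter it by propagating features with the unitary operator $e^{-iL_\mu}$, where the Laplacian $L_\mu$ is reweighted by one learned number per node. That work proves that, on the star graph, a suitable bias gives transfer probability at least $1/4$ between two chosen leaves. Zosso et al. (2026) use the same Laplacian in Chebyshev filters and study its spectrum. These results leave the motivating question open: do learnable geometry and unitarity together remove bottlenecks?

The usual lower bounds cannot answer it. Sensitivity estimates for GNNs (Di Giovanni et al., 2023) and bounds on quantum routing (Bapat et al., 2022; Devulapalli et al., 2025) limit what can be done with a given depth, weight or time. They lose their force when these resources are large. Other limitations concern filters of a fixed Laplacian (Wang et al., 2026) or a single tridiagonal Hamiltonian (Youssry and Peruzzo, 2024).

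We show that the answer depends on the task. Any number of well-separated nodes can be *routed* in pairs through any connected graph (Theorem 3.1). In contrast, some ways of *mixing* their signals are impossible across a bottleneck, at any cost (Theorem 4.1). Let $\operatorname{cap}_\varepsilon(G)$ be the size of the largest set of nodes on which the layer can approximate every symmetric unitary within $\varepsilon$. Our main result is that, for every $\varepsilon$ below an absolute constant and every connected graph of maximum degree $\Delta$,

$$\big\lfloor c_{\Delta,\varepsilon}\operatorname{tw}(G)^{1/20}\big\rfloor\;\le\;\operatorname{cap}_\varepsilon(G)\;\le\;C\operatorname{tw}(G)\log^2 n. \tag{1}$$

Here $\operatorname{tw}$ denotes treewidth. The upper bound needs no degree assumption, and on square grids it is tight up to the factor $\log^2 n$.

## 2 Setup and notations

Let $G=(V,E)$ be a connected simple graph with $n\ge2$ nodes, adjacency matrix $A$ and Laplacian $L$. We write $N(\cdot)$ and $N[\cdot]$ for open and closed neighborhoods. Distances are always measured in $G$. The graph $G^2$ joins distinct nodes at distance at most $2$, that is, nodes whose closed neighborhoods meet.

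A graph $F$ is a *minor* of another graph if its nodes can be represented there by disjoint connected *branch sets*, with adjacent nodes represented by adjacent sets. It is an *induced minor* if, in addition, non-adjacent nodes are represented by non-adjacent sets. We write $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms, and $\delta_x$ for the indicator of a node. Logarithms are natural.

For a node $x$ and a bias $\mu:V\to\mathbb R_{\ge0}$, define symmetric matrices by

$$f^\top L_xf=\sum_{y\sim x}(f(y)-f(x))^2,\qquad L_\mu=\frac12\sum_{x\in V}\mu(x)L_x .$$

Thus $L_\mu$ gives the edge $xy$ the weight $(\mu(x)+\mu(y))/2$.

Following Berlureau (2025), we analyze the model without nonlinearities, and all layers share one bias. After $l$ layers $X\mapsto e^{-iL_\mu}X\Theta^{(j)}$, the Jacobian between nodes $u$ and $v$ is $[e^{-iL_{l\mu}}]_{uv}(\Theta^{(1)}\cdots\Theta^{(l)})^\top$. Depth is therefore absorbed into $\mu$. Since $e^{-iL_\mu}$ is symmetric, the natural targets are the symmetric unitaries. These are the matrices $e^{-iK}$ with $K$ real symmetric and $\|K\|\le\pi$.

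For a set $S\subseteq V$ of *terminals*, $J:\mathbb C^S\to\mathbb C^V$ denotes the inclusion.

**Definition 2.1 (Mixing capacity).** *The set $S$ is $\varepsilon$-universal if, for every symmetric unitary $W$ on $\mathbb C^S$, some $\mu>0$ satisfies $\|J^*e^{-iL_\mu}J-W\|\le\varepsilon$. The largest size of such a set is $\operatorname{cap}_\varepsilon(G)$.*

Subsets of $\varepsilon$-universal sets are $\varepsilon$-universal.

**Definition 2.2 (Simulation).** *Let $H,K$ be real symmetric and let $\Phi$ be a real isometry. We say that $H$ simulates $K$ through $\Phi$ with error $\eta$ if $\|e^{-iH}\Phi-\Phi e^{-iK}\|\le\eta$.*

Errors add when simulations are composed. The next lemma is a form of the standard second-order reduction (Bravyi and Hastings, 2017). The superscript $+$ denotes the pseudoinverse.

**Lemma 2.0.1.** *Let $H_0,H_1,H_2$ be real symmetric. Let the columns of $\Phi$ be a real orthonormal basis of $\ker H_0$, and assume $\Phi^\top H_1\Phi=0$. Then $\Lambda^2H_0+\Lambda H_1+H_2$ simulates*

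$$K=\Phi^\top(H_2-H_1H_0^+H_1)\Phi$$

*through $\Phi$ with error $\eta$, for all $\Lambda$ exceeding a fixed polynomial in $\|H_0^+\|,\|H_1\|,\|H_2\|$ and $1/\eta$.*

**Lemma 2.0.2.** *Suppose $H$ simulates $K$ through $\Phi$ with error $\eta$, and $\Phi^\top J$ is symmetric with all eigenvalues at least $\sqrt{1-\theta}$. Then $\|J^*e^{-iH}J-e^{-iK}\|\le3\theta+2\eta$.*

## 3 Routing on arbitrary graphs

Known methods for high-fidelity transfer add potentials at cospectral or nearly cospectral nodes (Eisenberg et al., 2018; Lippner and Shi, 2024), or attach weak pendant edges (Kay and Tamon, 2025). A bias has less freedom, since it changes all edges at a node together and fixes the diagonal. We first recover the missing freedom.

### 3.1 Cells

A large bias on a set $X$ that is connected in $G^2$ forces low-energy signals to be constant on $N[X]$. We attach one tunable mode to such a set.

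**Definition 3.1 (Cells).** *A core is a nonempty set $X$ that is connected in $G^2$. Its body is $R=N[X]$. A cell is a set $C\supseteq R$ together with an operator $T$, of one of two kinds.*

- *Rooted. There are adjacent nodes $u,a$ with $X\cap N[u]=\emptyset$ and $\emptyset\ne N(a)\setminus N[u]\subseteq X$. Then $C=R\cup N[u]$, and $T$ is a positive multiple of $L_u+\beta L_a$, where $\beta=|R\setminus N(u)|$. The root is $u$ and the support is $X\cup\{u,a\}$.*
- *Auxiliary. There is a node $x$, the tuner, such that $N[x]$ meets $R$ but is not contained in it. Then $C=R\cup N[x]$, and $T$ is a positive multiple of $L_x$. The support is $X\cup\{x\}$.*

*We scale $T$ so that its compression $\bar T$ to the functions on $C$ that are constant on $R$ has largest eigenvalue $1$.*

A cell is the closed neighborhood of its support. Hence cells whose supports are at distance at least $3$ are disjoint.

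**Lemma 3.0.1.** *The eigenvalue $1$ of $\bar T$ is simple, with gap at least $n^{-O(1)}$. Its unit eigenvector $\phi$, the mode of the cell, has absolute value at least $n^{-O(1)}$ on $R$. In a rooted cell, $\phi$ can be taken to be a positive multiple of $\delta_u-\mathbf 1_C/|C|$.*

The choice of $\beta$ makes $u$ behave as if it were adjacent to its whole cell. Such fully connected nodes are known to have graph-independent Laplacian dynamics (Razzoli et al., 2022).

**Lemma 3.0.2.** *Take disjoint cells $C_i$ with modes $\phi_i$. Let $\nu:V\to\mathbb R_{\ge0}$ and $\omega:V\setminus\bigcup_iC_i\to\mathbb R_{\ge0}$. Let $K$ be real symmetric, with arbitrary diagonal and*

$$K_{ij}=\phi_i^\top L_\nu\phi_j+\sum_x\omega(x)\,(A\phi_i)(x)\,(A\phi_j)(x)\qquad(i\ne j). \tag{2}$$

*For every $\eta>0$ there is $\mu>0$ such that $L_\mu$ simulates $K$ through $\Phi=(\phi_i)_i$ with error $\eta$. Its norm is polynomially bounded in $n$, $1/\eta$, $\|K\|$, $\|\nu\|_\infty$ and $\|\omega\|_\infty$.*

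### 3.2 Theoretical results

Once the diagonal is free, each pair can be given its own frequency. This idea appears in the multiuser networks of Wójcik et al. (2007). We need it for an arbitrary connected coupling.

**Lemma 3.0.3.** *Let $\Gamma$ be real symmetric, with zero diagonal, nonpositive entries and connected support graph. Let $P$ be the permutation matrix of an involution. For every $\eta>0$ there are $t>0$ and a real diagonal matrix $D$ with $\|e^{-it(\Gamma+D)}-P\|\le\eta$.*

**Theorem 3.1 (Universal routing).** *Let $S$ consist of at least two nodes, at pairwise distance at least $r\ge10$. Let $P$ be the permutation matrix of any involution of $S$. There is $\mu>0$ such that*

$$\|J^*e^{-iL_\mu}J-P\|\le 8/r .$$

*If $|S|=2$, one can take $\|L_\mu\|\le n^{O(1)}$.*

The error does not depend on the number of pairs, the degrees or the bottlenecks. Involutions are the only symmetric permutations, so no other permutation is attainable. Unitarity is essential here, as diffusion fails for a single distant pair even with free edge weights.

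**Proposition 3.1.** *Let $L'$ be a Laplacian of $G$ with nonnegative edge weights, and let $u,v$ be at distance $d\ge2$. Then $[e^{-L'}]_{uv}\le e\log(d+1)/(d+1)$.*

## 4 Bottlenecks obstruct mixing

An involution splits into many independent small tasks. We now build a target that has no such splitting, even approximately.

### 4.1 Definition

Let $p$ be a prime. The group $SL_2(\mathbb F_p)$ acts on the $p$-dimensional space of zero-sum functions on the projective line. Let $O_1,O_2$ be the orthogonal matrices by which $\left(\begin{smallmatrix}1&1\\0&1\end{smallmatrix}\right)$ and $\left(\begin{smallmatrix}1&0\\1&1\end{smallmatrix}\right)$ act, in a real orthonormal basis. With blocks of size $p$, set

$$D_0=\operatorname{diag}(I,2I,3I),\qquad B=\begin{pmatrix}I&I&I\\I&O_1&0\\I&0&O_2\end{pmatrix},\qquad K_p=\begin{pmatrix}D_0&B\\B^\top&D_0\end{pmatrix}.$$

The target is the symmetric unitary $W_p=e^{-iK_p/10}$, of size $6p$. Put $Z=I_{3p}\oplus(-I_{3p})$.

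**Lemma 4.0.1.** *Every traceless matrix $M$ satisfies $\|M\|_F\le C_0(\|[M,W_p]\|_F+\|[M,Z]\|_F)$, where $C_0$ is an absolute constant.*

In other words, $W_p$ and $Z$ generate a quantum expander. Obtaining quantum expanders from representations of expanding groups is a known device (Harrow, 2008).

### 4.2 Theoretical results

**Theorem 4.1 (Oversquashing at every depth and weight).** *There are absolute constants $\varepsilon_0,C>0$ with the following property. Let $H$ be any Hermitian matrix indexed by $V$. Suppose that its block between a set $Y$ and $V\setminus Y$ has rank at most $s$, where $s\ge1$. Let $p\ge Cs\log^2n$ be prime, and let $S$ list $3p$ nodes of $Y$ followed by $3p$ nodes outside $Y$. Then every function $f:\operatorname{Spec}(H)\to\mathbb C$ with $|f|\le1$ satisfies*

$$\big|\operatorname{Tr}\big(W_p^*\,J^*f(H)J\big)\big|<(1-\varepsilon_0)|S| .$$

*In particular, $\|J^*f(H)J-W_p\|>\varepsilon_0$.*

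Nothing is assumed about the size of the entries of $H$ or the regularity of $f$. The theorem covers quantum walks at all times, heat kernels, and contractive Chebyshev filters of any degree. It does not follow from counting parameters. Two equal cliques joined by one edge carry $\Theta(n^2)$ free weights, yet they cannot approximate a target on $O(\log^2n)$ nodes.

The proof locates an eigenvalue of $H$ by $O(\log n)$ soft binary tests, each of which commutes with the cut up to rank $2s$. The tests concentrate the signal on the terminals. If $f(H)$ were close to $W_p$, expansion would prevent this concentration.

**Corollary 4.1.1.** *For $\varepsilon\le\varepsilon_0$, every graph satisfies $\operatorname{cap}_\varepsilon(G)=O(\operatorname{tw}(G)\log^2n)$.*

On a path, for instance, one layer routes every pairing of $\Omega(\varepsilon n)$ evenly spaced nodes, but only $O(\log^2n)$ nodes can be mixed freely. The theorem also measures what is lost by learning node weights in place of edge weights, a trade-off discussed by Berlureau (2025).

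**Corollary 4.1.2.** *For $\varepsilon\le\varepsilon_0$, the complete graph has capacity $O(\log^2n)$. If arbitrary positive edge weights are allowed, every set of at most $\varepsilon n/3$ of its nodes becomes $\varepsilon$-universal.*

## 5 Large treewidth enables mixing

We first simulate an arbitrary matrix on a planar graph. The subdivision and crossing gadgets are single-particle analogues of those of Oliveira and Terhal (2008); see also Cubitt et al. (2018).

Let $F_k$ be the square grid on $\{0,\dots,3k\}\times\{0,\dots,3k-3\}$, with every edge subdivided once. Its $k$ *marked* nodes are $(0,0),(0,3),\dots,(0,3k-3)$, in the top row.

**Lemma 5.0.1.** *Prescribe a sign for each edge of $F_k$. For every real symmetric $k\times k$ matrix $K$ and every $\eta>0$, some real symmetric $H$ simulates $K$ with error $\eta$ through the inclusion of the marked nodes. The nonzero off-diagonal entries of $H$ lie on edges of $F_k$ and have the prescribed signs. Its norm is polynomially bounded in $k$, $\|K\|$ and $1/\eta$.*

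The operators $L_x$ and $L_y$ overlap exactly when $x$ and $y$ are equal or adjacent in $G^2$. We therefore look for the planar device inside $G^2$.

**Lemma 5.0.2.** *Let $k,\ell\ge1$ be integers and let $m=25k$. Suppose that $G^2$ has an induced grid minor with branch sets $B_{ij}$, together with*

- *$m$ pairwise non-consecutive columns $j$, each with a node $u_j\in B_{1j}$;*
- *a band of $\ell+2m$ consecutive rows.*

*Suppose each $u_j$ is at distance at least $7$ from the band and from the other chosen columns. Then $k$ of the nodes $u_j$ form a $(4/\ell)$-universal set, and biases with $\|L_\mu\|\le n^{O(1)}$ suffice.*

Korhonen (2022, Theorem 1) proved that a graph of maximum degree at most $d$ contains the $g\times g$ grid as an induced minor once its treewidth reaches a threshold $O(g^{10}+2^{d^5})$. Applying this to $G^2$ gives the lower bound in (1).

**Theorem 5.1 (Universal mixing).** *For every $\Delta\ge2$ and $\varepsilon\in(0,1)$ there is $c_{\Delta,\varepsilon}>0$ such that every graph of maximum degree at most $\Delta$ satisfies*

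$$\operatorname{cap}_\varepsilon(G)\ge\big\lfloor c_{\Delta,\varepsilon}\operatorname{tw}(G)^{1/20}\big\rfloor .$$

*The $N\times N$ grid with $N\ge C/\varepsilon$ has capacity at least $cN$, for absolute constants $c,C>0$. In both cases, biases with $\|L_\mu\|\le n^{O(1)}$ suffice.*

The $N\times N$ grid has treewidth $N$, so Corollary 4.1.1 is tight up to its logarithmic factor. By Corollary 4.1.2, the degree assumption cannot be removed.

## 6 Conclusion

Learnable geometry and unitary propagation remove every topological obstruction to routing between well-separated nodes. They do not remove the obstruction to mixing, and on bounded-degree graphs that obstruction is measured by treewidth.

These results concern the expressivity of linear propagation with a shared geometry. They do not address training, nonlinearities or a geometry that changes between layers. We have not bounded the size of the bias in Theorem 3.1 when there are many pairs. We have not optimized $\varepsilon_0$ or the exponent $1/20$, and we do not know whether the factor $\log^2n$ can be removed.

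## References

U. Alon and E. Yahav. On the bottleneck of graph neural networks and its practical implications. In *ICLR*, 2021.

A. Bapat, A. M. Childs, A. V. Gorshkov, and E. Schoute. Advantages and limitations of quantum routing. arXiv:2206.01766, 2022.

P.-G. Berlureau. Long-range propagation in graph neural networks benefits from learnable geometry and unitary operators. Report, ENS and EPFL, 2025.

S. Bravyi and M. Hastings. On complexity of the quantum Ising model. *Communications in Mathematical Physics*, 349, 2017.

T. Cubitt, A. Montanaro, and S. Piddock. Universal quantum Hamiltonians. *PNAS*, 115, 2018.

I. Cuculescu. Martingales on von Neumann algebras. *Journal of Multivariate Analysis*, 1, 1971.

D. Devulapalli, C. Yin, A. Y. Guo, E. Schoute, A. M. Childs, A. V. Gorshkov, and A. Lucas. Quantum routing and entanglement dynamics through bottlenecks. arXiv:2505.16948, 2025.

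F. Di Giovanni, L. Giusti, F. Barbero, G. Luise, P. Liò, and M. Bronstein. On over-squashing in message passing neural networks: The impact of width, depth, and topology. arXiv:2302.02941, 2023.

O. Eisenberg, M. Kempton, and G. Lippner. Pretty good quantum state transfer in asymmetric graphs via potential. arXiv:1804.01645, 2018.

A. W. Harrow. Quantum expanders from any classical Cayley graph expander. *Quantum Information and Computation*, 8, 2008.

M. Horstein. Sequential transmission using noiseless feedback. *IEEE Transactions on Information Theory*, 9, 1963.

A. Kay and C. Tamon. The strength of weak coupling. arXiv:2512.08141, 2025.

T. Korhonen. Grid induced minor theorem for graphs of small degree. arXiv:2203.13233, 2022.

G. Lippner and Y. Shi. Strong quantum state transfer on graphs via loop edges. arXiv:2404.01173, 2024.

A. Lubotzky. *Discrete Groups, Expanding Graphs and Invariant Measures*. Birkhäuser, 1994.

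R. Oliveira and B. M. Terhal. The complexity of quantum spin systems on a two-dimensional square lattice. *Quantum Information and Computation*, 8, 2008.

L. Razzoli, P. Bordone, and M. G. A. Paris. Universality of the fully connected vertex in Laplacian continuous-time quantum walk problems. arXiv:2202.13824, 2022.

N. Robertson and P. D. Seymour. Graph minors. II. Algorithmic aspects of tree-width. *Journal of Algorithms*, 7, 1986.

G.-C. Rota. An "Alternierende Verfahren" for general positive operators. *Bulletin of the AMS*, 68, 1962.

X. Wang, D. Bo, L. Li, and K. Xia. Full-spectrum graph neural networks: Expressive and scalable. arXiv:2605.05759, 2026.

A. Wójcik, T. Łuczak, P. Kurzyński, A. Grudka, T. Gdala, and M. Bednarska. Multiuser quantum communication networks. *Physical Review A*, 75, 2007.

A. Youssry and A. Peruzzo. Universal programmable waveguide arrays. arXiv:2411.12610, 2024.

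M. Zosso, A. Hariri, V. Kawasaki-Borruat, P.-G. Berlureau, and P. Vandergheynst. Geometry-induced diffusion on graphs: A learnable weighted Laplacian for spectral GNNs. arXiv:2602.18141, 2026.

## Appendix A

### Proof of Lemma 2.0.1

Write $H=\Lambda^2H_0+\Lambda H_1+H_2$ with $\Lambda\ge1$, and put

$$\Phi_1=-H_0^+H_1\Phi,\qquad\Phi_2=-H_0^+(H_2\Phi+H_1\Phi_1),\qquad\Psi=\Phi+\Lambda^{-1}\Phi_1+\Lambda^{-2}\Phi_2 .$$

Since $H_0H_0^+=I-\Phi\Phi^\top$, we have

$$H_0\Phi_1+H_1\Phi=0,\qquad H_0\Phi_2+H_1\Phi_1+H_2\Phi=\Phi K .$$

Hence $\|H\Psi-\Psi K\|$ and $\|\Psi-\Phi\|$ are at most $\Lambda^{-1}$ times a polynomial in $\|H_0^+\|,\|H_1\|,\|H_2\|$. Duhamel's formula gives $\|e^{-iH}\Psi-\Psi e^{-iK}\|\le\|H\Psi-\Psi K\|$, which proves the lemma. □

### Proof of Lemma 2.0.2

Put $U=e^{-iH}$, $W=e^{-iK}$ and $D=\Phi^\top J$. Write $J=\Phi D+J'$. Then $\Phi^\top J'=0$ and $\|J'\|^2=\|I-D^2\|\le\theta$. Expand

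$$J^\top UJ=J^\top U\Phi D+D\Phi^\top UJ'+J'^\top UJ' .$$

The first term is within $\eta$ of $DWD$, which is within $2\theta$ of $W$. Since $U$ and $W$ are symmetric, $\|\Phi^\top U-W\Phi^\top\|\le\eta$, so the second term has norm at most $\eta$. The third has norm at most $\theta$. □

### Proof of Lemma 3.0.1

*Rooted cells.* Here $u\notin R$, $a\in R$, $N[a]\subseteq C$ and $\beta\le|R|-1$. If $f$ takes the constant value $f_R$ on $R$, the choice of $\beta$ gives

$$f^\top(L_u+\beta L_a)f=\sum_{y\in C\setminus\{u\}}(f(u)-f(y))^2+\beta\sum_{y\in N(a)\setminus(R\cup\{u\})}(f(y)-f_R)^2 .$$

The first sum is the form of the star on $C$ centered at $u$. The vector $\delta_u-\mathbf 1_C/|C|$ is an eigenvector of this star with eigenvalue $|C|$, and it lies in the kernel of the second form. Constants lie in both kernels.

A vector $f$ orthogonal to these two has $f(u)=0$ and zero sum. The first term then equals $\|f\|^2$. The second is at most

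$$\frac\beta{|R|}\sum_{\{y,z\}\subseteq C\setminus\{u\}}(f(y)-f(z))^2=\frac\beta{|R|}(|C|-1)\|f\|^2\le(|C|-2)\|f\|^2 ,$$

because $|R|\le|C|-1$. All other eigenvalues are therefore at most $|C|-1$. The mode equals $-(|C|(|C|-1))^{-1/2}$ on $C\setminus\{u\}$.

*Auxiliary cells.* Use the orthonormal basis formed by $\mathbf 1_R/\sqrt{|R|}$ and the vectors $\delta_y$ with $y\in C\setminus R$. Give index $0$ to the basis vector that is nonzero at $x$. The compression of $L_x$ has diagonal entries $d_j\ge0$. Its only nonzero off-diagonal entries are the entries $b_j$ in positions $(0,j)$ and $(j,0)$, and $|b_j|\ge n^{-1/2}$ for every $j\ge1$.

Its top eigenvalue $\lambda\le n$ satisfies $(\lambda-d_0)(\lambda-d_j)\ge b_j^2$. Thus $\lambda-d_j\ge n^{-2}$ for $j\ge1$. By interlacing, the second eigenvalue is at most $\max_{j\ge1}d_j$, which bounds the gap. The coordinates of the mode satisfy $\phi_j/\phi_0=b_j/(\lambda-d_j)$, so each has absolute value at least $n^{-O(1)}$. □

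### Proof of Lemma 3.0.2

Let $\mathcal V$ be the space of functions on $V$ that are constant on every body. A bar denotes compression to $\mathcal V$. On this space set

$$H_0=\sum_i\bar T_i-I,\qquad H_1=\sum_x\sqrt{\omega(x)}\,\bar L_x-\sum_ib_i\bar T_i,\qquad H_2=\bar L_\nu+\sum_iv_i\bar T_i ,$$

with real numbers $b_i,v_i$ to be chosen. The operator $H_0$ preserves each cell and equals $-I$ outside the cells. By Lemma 3.0.1, the modes span its kernel and $\|H_0^+\|\le n^{O(1)}$.

For $x$ outside the cells, $\bar L_x\phi_i$ is supported on $C_i\cup\{x\}$ and equals $-(A\phi_i)(x)$ at $x$. Hence $\Phi^\top H_1\Phi$ is diagonal, and we choose the $b_i$ to make it zero. For the same reason, the off-diagonal entries of $-\Phi^\top H_1H_0^+H_1\Phi$ are given by the second term of (2). We then choose the $v_i$ so that $\Phi^\top(H_2-H_1H_0^+H_1)\Phi=K$.

Apply Lemma 2.0.1 with $\Lambda^2\in2\pi\mathbb N$, so that adding $\Lambda^2I$ does not change the exponential. It shows that $\bar M$ simulates $K$ with error $\eta/3$, where

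$$M=\sum_i(\Lambda^2-\Lambda b_i+v_i)T_i+\Lambda\sum_x\sqrt{\omega(x)}\,L_x+L_\nu .$$

A polynomially large $\Lambda$ suffices, and it can be chosen to make all these coefficients nonnegative.

Now let $M_0$ be the sum of $L_x$ over all nodes $x$ in the cores. Each core is connected in $G^2$, so $\ker M_0=\mathcal V$. Since $M_0$ is a Laplacian with integer weights, its nonzero eigenvalues are at least $n^{-2}$. By Lemma 2.0.1 with $H_1=0$, the matrix $\Lambda'^2M_0+M$ simulates $\bar M$ with error $\eta/3$ for a polynomially large $\Lambda'$. This matrix equals $L_\mu$ for some $\mu\ge0$. Adding $\eta/(3n)$ to every $\mu(x)$ makes the bias positive and costs at most $\eta/3$. □

### Proof of Lemma 3.0.3

*Step 1: eigenvectors.* Give the orbits $o$ of the involution distinct real energies $E_o$, and write $E_x=E_o$ for $x\in o$. For an orbit $o=\{a,b\}$ whose nodes are at distance $d$ in the support graph of $\Gamma$, put

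$$\kappa_o=\sum_{a=x_0,\dots,x_d=b}\ \frac{\prod_{j=1}^d\Gamma_{x_{j-1}x_j}}{\prod_{j=1}^{d-1}(E_o-E_{x_j})},$$

where the sum runs over shortest paths. When $E_o$ is the largest energy, all terms have the same sign. Thus $\kappa_o$ is a nonzero rational function of the energies. Fix energies at which every $\kappa_o$ is nonzero.

For parameters $\xi_o\in[-1,1]$, one for each pair, consider

$$H(\xi)=\Gamma+M\operatorname{diag}(E_x)+\sum_{o=\{a,b\}}\xi_o(\delta_a\delta_a^\top-\delta_b\delta_b^\top).$$

The following estimates hold as $M\to\infty$, uniformly in $\xi$. Each orbit $o$ gives $|o|$ eigenvalues $\lambda=ME_o+O(1)$. Their unit eigenvectors have norm $O(1/M)$ outside $o$.

For $o=\{a,b\}$, eliminate the coordinates outside $o$ from the eigenvalue equation. The restriction of the eigenvector to $o$ is then a $\lambda$-eigenvector of

$$\begin{pmatrix}ME_o+\xi_o+O(1/M)&\beta\\ \beta&ME_o-\xi_o+O(1/M)\end{pmatrix}.$$

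Expanding the eliminated resolvent in a Neumann series gives $\beta=M^{1-d}(\kappa_o+O(1/M))\ne0$. This $2\times2$ matrix is not scalar, so $\lambda$ is simple.

Let $\psi_o$ be a real unit eigenvector for the larger of the two eigenvalues. By simplicity, $\psi_o(a)^2-\psi_o(b)^2$ is continuous in $\xi$. On the face $\xi_o=\pm1$ it has sign $\pm$ for large $M$. Indeed, $\psi_o$ tends there, up to sign, to the top eigenvector of $\left(\begin{smallmatrix}\xi_o&\Gamma_{ab}\\\Gamma_{ab}&-\xi_o\end{smallmatrix}\right)$. By the Poincaré–Miranda theorem, these functions have a common zero.

At that zero, the two eigenvectors of each pair are within $O(1/M)$ of $(\delta_a\pm\delta_b)/\sqrt2$, up to sign. For large $M$ we thus obtain a matrix $\Gamma+D$ with simple spectrum, unit eigenvectors $\psi_j$, and signs $s_j$ such that

$$\Big\|\sum_js_j\psi_j\psi_j^\top-P\Big\|<\eta. \tag{3}$$

*Step 2: phases.* Simplicity and (3) are open conditions on $D$. Let $k$ be the size of $\Gamma$. The Jacobian determinant of $D\mapsto(\operatorname{Tr}(\Gamma+D)^j)_{j=1}^k$ is a polynomial whose leading part is $k!$ times a Vandermonde determinant. After a small perturbation of $D$, it is nonzero.

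The map from $D$ to the eigenvalues is then a local diffeomorphism. For large $t$, we can therefore move each eigenvalue by at most $2\pi/t$ so that $e^{-it\lambda_j}=s_j$, while preserving (3). □

### Proof of Theorem 3.1

A shortest path $a_0,\dots,a_j$ with $j\ge2$ defines a rooted cell with $u=a_0$, $a=a_1$ and core

$$\{a_2,\dots,a_j\}\cup(N(a_1)\setminus N[a_0]).$$

Its support consists of the path and some nodes at distance $2$ from the root.

We build one such cell for each terminal. Let $Y$ be the union of the supports built so far. We maintain that every unused terminal is at distance at least $r/2$ from $Y$. For the first cell, take the first $\lfloor r/2\rfloor$ steps of a shortest path from one terminal to another.

Next, let $u$ be an unused terminal closest to $Y$. Let $u=a_0,\dots,a_d$ be a shortest path to $Y$, so $d\ge r/2\ge5$. Take the cell defined by $a_0,\dots,a_{d-3}$. It has three properties.

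- Its support is at distance at least $3$ from $Y$, so it is disjoint from the earlier cells.
- The edge $a_{d-2}a_{d-1}$ joins it to an earlier cell.
- Every other unused terminal $u'$ satisfies $\operatorname{dist}(u',a_j)\ge\max(j,r-j)\ge r/2$. The bound $j$ follows from the choice of $u$. The rest of the new support is at distance at least $r-2$ from $u'$, so the invariant is kept.

We obtain disjoint cells $C_i$, each with at least $r/2-1\ge2r/5$ nodes. Edges between different cells avoid the roots, and each mode is a negative constant on the rest of its cell. Put $\Gamma_{ij}=\phi_i^\top L\phi_j$ for $i\ne j$, and $\Gamma_{ii}=0$. This matrix has nonpositive entries and connected support graph.

Take $\eta=1/(6r)$. Lemma 3.0.3 gives $K=t(\Gamma+D)$ with $\|e^{-iK}-P\|\le\eta$. Lemma 3.0.2, with $\nu\equiv t$ and $\omega=0$, simulates $K$ with error $\eta$. Since $\Phi^\top J=\operatorname{diag}(\sqrt{1-1/|C_i|})$, Lemma 2.0.2 bounds the total error by $15/(2r)+3\eta=8/r$.

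If $|S|=2$, take instead $K=\frac\pi2(I-P)$, for which $e^{-iK}=P$. Here $|\Gamma_{12}|\ge n^{-2}$, so a constant $\nu=O(n^2)$ suffices and the bias is polynomial. □

### Proof of Proposition 3.1

Put $m(x)=\sup_{t\ge0}[e^{-tL'}]_{ux}$. For $1\le j\le d$, the nodes at distance less than $j$ from $v$ carry no initial heat. By the maximum principle, some node $x$ at distance $j$ from $v$ has $m(x)\ge m(v)$. Hence $\|m\|_q\ge(d+1)^{1/q}m(v)$.

For a symmetric Markov semigroup and $q>1$, Rota's dilation (Rota, 1962) and Doob's inequality give $\|\sup_t|e^{-tL'}f|\|_q\le\frac q{q-1}\|f\|_q$. Take $f=\delta_u$ and $q/(q-1)=\log(d+1)$. □

## Appendix B

### Proof of Lemma 4.0.1

We use the following consequence of Selberg's theorem (Lubotzky, 1994, Chapter 4). There is an absolute $c>0$ such that, in every unitary representation of $SL_2(\mathbb F_p)$ without nonzero invariant vectors, each unit vector is moved by at least $c$ by one of our two generators.

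The action on the projective line is doubly transitive, so its zero-sum representation is irreducible over $\mathbb C$. By Schur's lemma, conjugation on traceless matrices has no nonzero invariant vector. Every $p\times p$ matrix $Q$ is therefore within $c^{-1}\max_j\|[Q,O_j]\|_F$ of a scalar. All distances in this proof are in Frobenius norm.

Put $\delta=\|[M,W_p]\|_F+\|[M,Z]\|_F$. We have $\|K_p\|\le6$, and $|e^{-ix/10}-e^{-iy/10}|\ge|x-y|/20$ on $[-6,6]$. Working in an eigenbasis of $K_p$ gives $\|[M,K_p]\|_F\le20\delta$.

The commutator with $Z$ shows that $M$ is within $\delta$ of a matrix $M_+\oplus M_-$. The commutator with $K_p$ then gives

$$[M_\pm,D_0]=O(\delta),\qquad M_+B-BM_-=O(\delta).$$

By the first relation, $M$ is within $O(\delta)$ of a block-diagonal matrix with six blocks of size $p$. In the second relation, the first row and column of $B$ show that the six blocks agree up to $O(\delta)$. The entries $O_1,O_2$ show that they commute with both generators up to $O(\delta)$. Thus $M$ is within $O(\delta)$ of a scalar. Since it is traceless, $\|M\|_F=O(\delta)$. □

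### Two lemmas on matrix martingales

All probability spaces below are finite, and all projections are orthogonal. The first lemma is a variant of probabilistic bisection (Horstein, 1963) in which each test is a rational function of degree one.

**Lemma B.1.** *Let $H$ be Hermitian on $\mathbb C^V$ with simple spectrum. Put $k=|S|$ and $D=\lceil100\log n\rceil$. There are random matrices $F_0=k^{-1/2}I$ and $F_t=G_tF_{t-1}$, for $1\le t\le D$, with the following properties.*

1. *Each $G_t$ has the form $\alpha I+\beta(H-z)^{-1}$, with $z\notin\mathbb R$.*
2. *The sequence $F_t^*F_t$ is a martingale, and $F_t^*F_t\preceq16F_{t-1}^*F_{t-1}$.*
3. *Each $\rho_t=J^*F_t^*F_tJ$ has trace $1$, and $\|\rho_D\|\ge1/8$ with probability at least $1/2$.*

*Proof.* Let $\psi_\lambda$ be the unit eigenvectors of $H$. Regard $F_t$ as a function on the spectrum, and put $\nu_t(\lambda)=|F_t(\lambda)|^2\|J^*\psi_\lambda\|^2$. Then $\nu_0$ is a probability measure. If $\nu_t$ has an atom of mass at least $1/8$, set $G_{t+1}=I$.

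Otherwise, call the step *active*. Let $[a-b,a+b]$ be a shortest interval of $\nu_t$-mass at least $1/8$. Then $b>0$. With $z=a+ib$, put

$$f_+(x)=\frac b{x-z},\qquad f_-(x)=\frac{x-a}{x-z},\qquad p_\pm=\int|f_\pm|^2\,d\nu_t .$$

We have $|f_+|^2+|f_-|^2=1$ on $\mathbb R$. Choose $G_{t+1}=f_\pm(H)/\sqrt{p_\pm}$ with probability $p_\pm$. This gives property 1, the martingale property and $\operatorname{Tr}\rho_{t+1}=1$.

The interval $[a-3b,a+3b]$ is covered by four intervals shorter than $2b$, so its mass is below $1/2$. Thus $\chi=|f_+|^2$ is at least $1/2$ with $\nu_t$-probability at least $1/8$, and at most $1/10$ with probability at least $1/2$. It follows that $p_\pm\ge1/16$, which completes property 2. It also follows that

$$\operatorname{Var}_{\nu_t}\chi\ge\tfrac18\cdot\tfrac12\cdot(0.4)^2=\tfrac1{100}.$$

The measure $\nu_{t+1}$ is the posterior of $\nu_t$ after observing a coin of bias $\chi(\lambda)$. The expected drop in Shannon entropy is the mutual information between the coin and $\lambda$. By Pinsker's inequality, this is at least $2\operatorname{Var}_{\nu_t}\chi\ge1/50$.

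The initial entropy is at most $\log n$, so the expected number of active steps is at most $50\log n$. Hence, with probability at least $1/2$, some step is inactive and $\nu_D$ has an atom of mass at least $1/8$. Finally, $\|\rho_D\|\ge\max_\lambda\nu_D(\lambda)$. □

Now let $\sigma=(\sigma_t)_{0\le t\le D}$ be a martingale of positive semidefinite $k\times k$ matrices, with $\sigma_0$ deterministic. For $h>0$, define its *width*

$$w_\sigma(h)=\min\{k-\operatorname{rank}q:\ q\text{ a projection with }\|q\sigma_tq\|\le h\text{ for all }t\}.$$

The projection may depend on the whole trajectory. Part (i) below is the inequality of Cuculescu (1971). Part (ii) is a converse.

**Lemma B.2.** *(i) We have $\mathbb E\,w_\sigma(h)\le\operatorname{Tr}(\sigma_0)/h$.*

*(ii) Suppose that $\sigma_0=I/k$, that $\sigma_t\preceq16\sigma_{t-1}$ for all $t\ge1$, and that $\|\sigma_D\|\ge1/8$ with probability at least $1/2$. Then $\mathbb E\,w_\sigma(h)\ge2^{-17}/h$ for $1/k\le h\le1/128$.*

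*Proof.* (i) Start from $q_{-1}=I$. Obtain $q_t$ from $q_{t-1}$ by removing the eigenvectors of $q_{t-1}\sigma_tq_{t-1}$ whose eigenvalues exceed $h$. Let $N(h)=k-\operatorname{rank}q_D$. Then $w_\sigma(h)\le N(h)$. Since $q_t$ is determined at time $t$, the martingale property gives

$$\mathbb E\operatorname{Tr}\big((I-q_D)\sigma_D\big)=\sum_{t=0}^D\mathbb E\operatorname{Tr}\big((q_{t-1}-q_t)\sigma_t\big). \tag{4}$$

The left side is at most $\operatorname{Tr}\sigma_0$. The right side is the expected sum of the removed eigenvalues, so it is at least $h\,\mathbb EN(h)$.

(ii) Run this construction at level $8h$, and write $N=N(8h)$. Nothing is removed at time $0$. Every removed eigenvalue is at most $16\cdot8h$.

With probability at least $1/2$, there is a vector $v$ with $vv^*\preceq\sigma_D$ and $\|v\|^2\ge1/8$. It satisfies $\|q_Dv\|^2\le8h\le1/16$, so $\operatorname{Tr}((I-q_D)\sigma_D)\ge1/16$. Equation (4) yields

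$$\mathbb EN\ge2^{-12}/h. \tag{5}$$

We claim that, on every trajectory,

$$N\le\sum_{j\ge0}w_j,\qquad\text{where }w_j=w_\sigma(2^jh). \tag{6}$$

List the removed orthonormal vectors $v_1,\dots,v_N$ in order of removal. Say that $v_i$ is removed at time $t_i$, with eigenvalue $\theta_i>8h$. Put $a_i=\sigma_{t_i}v_i/\sqrt{\theta_i}$. By Cauchy–Schwarz, $a_ia_i^*\preceq\sigma_{t_i}$.

We have $v_i^*a_i=\sqrt{\theta_i}$. For $i'>i$ we have $v_{i'}^*a_i=0$, because $v_{i'}$ lies in the range of $q_{t_i-1}$ and is orthogonal to $v_i$. So the matrix $M$ with columns $a_i$ satisfies $\det(M^*M)\ge(8h)^N$.

Choose a projection $P_j$ attaining $w_j$, and put $Q=\sum_{j\ge0}4^{-j}P_j$. Since $P_j=I$ for large $j$, this matrix is positive definite. We have

$$a_i^*Qa_i\le\sum_{j\ge0}4^{-j}2^jh=2h ,$$

so Hadamard's inequality gives $\det(M^*QM)\le(2h)^N$.

On the other hand, $Q\succeq4^{-j}P_j$, so at most $w_j$ eigenvalues of $Q$ are below $4^{-j}$. Each eigenvalue $\xi$ is at least $4^{-\#\{j\ge0\,:\,\xi<4^{-j}\}}$. The product of any $N$ eigenvalues is therefore at least $4^{-\sum_jw_j}$. By interlacing,

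$$(2h)^N\ge\det(M^*QM)\ge(8h)^N\,4^{-\sum_jw_j},$$

which proves (6).

Take expectations in (6). Use $w_j\le w_0$ for $j<14$, and part (i) for $j\ge14$. With (5), this gives $2^{-12}/h\le14\,\mathbb Ew_0+2^{-13}/h$, and the result follows. □

### Proof of Theorem 4.1

Write $W=W_p$ and $k=6p$.

*Step 1: constants.* Let $\mathcal E(M)$ be the average of $gMg^*$ over the six letters $g\in(I,I,I,W,W^*,Z)$. For the Frobenius inner product, $\mathcal E$ is self-adjoint and positive semidefinite, and

$$\langle M,M-\mathcal EM\rangle=\frac1{12}\sum_g\|[M,g]\|_F^2 .$$

Put $\gamma=2^{-24}$. By Lemma 4.0.1, there is an absolute integer $\ell$ such that

$$\|\mathcal E^\ell M\|_F^2\le\gamma\|M\|_F^2\qquad\text{whenever }\operatorname{Tr}M=0. \tag{7}$$

From now on, $g$ ranges over the $6^\ell$ words of length $\ell$ in these letters. Set $\varepsilon_0=1/(4\ell^26^\ell)$.

*Step 2: lifting the words.* Suppose the conclusion fails. Multiply $f$ by a phase so that the trace is positive. Extend $f$ continuously to $\mathbb R$, keeping $|f|\le1$. An arbitrarily small generic change of the diagonal of $H$ makes its spectrum simple and leaves the cut unchanged. We may thus assume that the spectrum is simple and that $U=f(H)$ satisfies

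$$\operatorname{Re}\operatorname{Tr}(W^*J^*UJ)\ge(1-2\varepsilon_0)k .$$

Since $\|U\|\le1$, both $\|UJ-JW\|_F^2$ and $\|U^*J-JW^*\|_F^2$ are at most $4\varepsilon_0k$.

Let $\tilde Z$ be the diagonal matrix equal to $1$ on $Y$ and $-1$ elsewhere. Then $\tilde ZJ=JZ$. For a word $g$, let $\tilde g=\tilde g_1\cdots\tilde g_\ell$ be the same word in the contractions $I,U,U^*,\tilde Z$. Put $E_g=Jg-\tilde gJ$. Telescoping gives $\|E_g\|_F^2\le4\ell^2\varepsilon_0k$, so $\sum_g\|E_g\|_F^2\le k$.

Take $F_t$, $\rho_t$ and $D$ from Lemma B.1, and define

$$\sigma_t=\rho_t+\sum_gE_g^*F_t^*F_tE_g .$$

This is a positive semidefinite martingale with $\operatorname{Tr}\sigma_0\le2$.

*Step 3: using the bottleneck.* The commutator $[H,\tilde Z]$ has rank at most $2s$. So does each $[G_t,\tilde Z]$, because

$$[(H-z)^{-1},\tilde Z]=-(H-z)^{-1}[H,\tilde Z](H-z)^{-1}.$$

The space $\mathcal N=\bigcap_{t=1}^D\ker([G_t,\tilde Z]F_{t-1})$ therefore has codimension at most $2sD$. The identity

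$$[F_t,\tilde Z]=G_t[F_{t-1},\tilde Z]+[G_t,\tilde Z]F_{t-1}$$

shows by induction that every $[F_t,\tilde Z]$ vanishes on $\mathcal N$. Also, $F_t$ commutes with $U$ and $U^*$.

Let $\mathcal M$ be the space of vectors $v\in\mathbb C^S$ such that $\tilde g_{i+1}\cdots\tilde g_\ell Jv\in\mathcal N$ for every word $g$ and every $1\le i\le\ell$. Its codimension is at most $m=2sD\ell6^\ell$. For $v\in\mathcal M$, we can move $F_t$ through $\tilde g$ one letter at a time. This gives

$$F_tJgv=\tilde gF_tJv+F_tE_gv .$$

Taking squared norms, we obtain

$$(gv)^*\rho_t(gv)\le2\,v^*\sigma_tv\qquad\text{for all }v\in\mathcal M\text{ and all }g,t. \tag{8}$$

*Step 4: expansion reduces the width.* Put $h=(D+1)/(\gamma^2k)$. If the constant $C$ is large enough, the assumption $p\ge Cs\log^2n$ gives $1/k\le h\le1/128$ and $m\le1/h$.

Intersect $\mathcal M$ with the range of a projection attaining $w_\sigma(h/4)$. Let $q$ be the projection onto this intersection, and put $d=k-\operatorname{rank}q$. By Lemma B.2(i),

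$$\mathbb Ed\le8/h+m\le9/h .$$

By (8), we have $\|\rho_t^{1/2}gqg^*\rho_t^{1/2}\|\le h/2$ for every $g$ and $t$. Averaging over $g$ gives the same bound with $Q=\mathcal E^\ell(q)$ in place of $gqg^*$.

Let $P$ be the spectral projection of $Q$ for $[1/2,1]$. Since $P\preceq2Q$, we get $\|P\rho_tP\|\le h$ for all $t$. Applying (7) to the traceless part of $I-q$, we find

$$w_\rho(h)\le k-\operatorname{rank}P\le4\|I-Q\|_F^2\le4\Big(\frac{d^2}k+\gamma d\Big).$$

If $d\le\gamma k$, this is at most $8\gamma d$. If $d>\gamma k$, use instead that each $\rho_t$ has at most $1/h$ eigenvalues above $h$. This gives $w_\rho(h)\le(D+1)/h=\gamma^2k\le\gamma d$. In both cases $w_\rho(h)\le8\gamma d$, and so

$$\mathbb E\,w_\rho(h)\le72\gamma/h<2^{-17}/h .$$

By Lemma B.1, the martingale $\rho$ satisfies the hypotheses of Lemma B.2(ii). This is a contradiction. □

### Proof of Corollary 4.1.1

Let $S$ be $\varepsilon$-universal, and put $s=\operatorname{tw}(G)+1$. We use the standard separator property of treewidth (Robertson and Seymour, 1986). There is a partition $V=V_0\sqcup V_1\sqcup V_2$ with $|V_0|\le s$, no edge between $V_1$ and $V_2$, and $|S\cap V_i|\le2|S|/3$ for $i=1,2$.

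Take $Y=V_0\cup V_1$. The block of any $L_\mu$ across this cut has at most $s$ nonzero rows. Each side contains at least $|S|/3-s$ terminals. By Bertrand's postulate, there is a prime $p\ge Cs\log^2n$ with $p=O(s\log^2n)$. If $|S|/3-s\ge3p$, a subset of $S$ contradicts Theorem 4.1. □

### Proof of Corollary 4.1.2

On the complete graph, the block of $L_\mu$ across any cut has entries $-(\mu(x)+\mu(y))/2$. Its rank is at most $2$, and Theorem 4.1 gives the first claim.

For the second, put $\Pi=I-\mathbf 1\mathbf 1^\top/n$ and $\Phi=\Pi J(J^\top\Pi J)^{-1/2}$. Given a real symmetric $K$, take $H=\Phi K\Phi^\top+\Lambda\Pi$ with $\Lambda\in2\pi\mathbb N$ large. Its rows sum to zero and its off-diagonal entries are negative, so it is a Laplacian with positive edge weights. It simulates $K$ through $\Phi$ exactly. Since $\Phi^\top J=(J^\top\Pi J)^{1/2}$, Lemma 2.0.2 applies with $\theta=|S|/n$. □

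## Appendix C

### Proof of Lemma 5.0.1

A *matrix on* a graph is a real symmetric matrix whose off-diagonal entries vanish outside the edges. We use two applications of Lemma 2.0.1, each with polynomial overhead.

*Minors.* Let $K$ be a matrix on a minor of a graph $F$, with branch sets $B_i$ and chosen nodes $b_i\in B_i$. For $0<\tau<1$, let $\phi_i$ be the normalization of $\delta_{b_i}+\tau\mathbf 1_{B_i\setminus\{b_i\}}$. Define $H_0$ by

$$f^\top H_0f=\sum_i\sum_{yz\in E(F[B_i])}\Big(\frac{f(y)}{\phi_i(y)}-\frac{f(z)}{\phi_i(z)}\Big)^2+\sum_{y\notin\bigcup_iB_i}f(y)^2 .$$

Its kernel is spanned by the $\phi_i$. On each $B_i$ it is a Laplacian multiplied on both sides by a diagonal matrix with entries at least $1$. Its nonzero eigenvalues are therefore at least $|V(F)|^{-2}$.

Take $H_1=0$. Give $H_2$ the diagonal entry $K_{ii}/\phi_i(b_i)^2$ at $b_i$. For each edge $ij$ of the minor, give it the entry $K_{ij}/(\phi_i(y)\phi_j(z))$ on one edge $yz$ between $B_i$ and $B_j$. Then $\Phi^\top H_2\Phi=K$. Taking $\tau$ polynomially small, we obtain a matrix on $F$ that simulates $K$ through the inclusion of the nodes $b_i$, with any requested error.

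*Mediators.* Add new, pairwise non-adjacent nodes $z$. Let $H_0$ be diagonal, with entries $s_z=\pm1$ at the new nodes and $0$ elsewhere. Let $H_1$ couple each $z$ to the old nodes by a vector $\alpha_z$. For $H_2$ supported on the old nodes, the simulated matrix is $H_2-\sum_zs_z\alpha_z\alpha_z^\top$.

We compose four simulations.

1. Consider the grid on $\{0,\dots,k\}\times\{0,\dots,k-1\}$, with both diagonals added in each square. Start one wire at each node of the top row. Between successive rows, swap neighboring wires in the odd and the even positions alternately. These $k$ rounds reverse the order, so every two wires are adjacent in some row. The wires are thus the branch sets of a complete minor, and a matrix on this graph simulates $K$ through the top row.

2. Replace the two diagonals of each square, with entries $w$ and $w'$, by a mediator with $s_z=-1$. Give it couplings $(w,1)$ to the ends of the first diagonal and $(w',1)$ to the ends of the second. This reproduces both entries. All other entries of $\alpha_z\alpha_z^\top$ lie on sides of the square or on the matrix diagonal, and we cancel them in $H_2$.

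3. The resulting graph is a minor of the square grid refined by a factor $3$. An old node is represented by itself and its neighbors. A mediator is represented by the four interior points of its square.

4. Replace each edge of the refined grid, with entry $w$, by a mediator. Give its two couplings absolute value $\sqrt{|w|}$ and the prescribed signs. One choice of $s_z$ reproduces $w$, with $H_2$ diagonal.

The result is a matrix on $F_k$. Allowing error $\eta/4$ at each of the four steps keeps its norm polynomial. □

### Proof of Lemma 5.0.2

Let $F_k^+$ be $F_k$ with a new leaf attached to every unmarked node. It is a minor of the $m\times m$ grid, with every marked branch set meeting the top row. To see this, draw the edges of $F_k$ with length $4$, assign each interior point of an edge to a nearest end, and place each new leaf diagonally next to its node.

*Step 1: cores, links and tuners.* Reserve the first $\ell$ rows of the band. From the remaining rows choose $m$, starting with the first and taking every second one. Between the extreme chosen rows and columns, the chosen lines induce a subdivision of the $m\times m$ grid in which every edge is subdivided.

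Hence $F_k^+$, with each edge subdivided once, is an induced minor of $G^2$ within these rows. Write $X_\alpha$ for the branch set of a node $\alpha$ of $F_k^+$. Call the branch sets of the subdividing nodes *connectors*.

For each edge $\alpha\beta$ of $F_k^+$, take a shortest $G^2$-path from $X_\alpha$ to $X_\beta$ with interior in the connector. If the edge ends in a new leaf, let $\beta$ be that leaf. Call the last interior node $x_{\alpha\beta}$, and add the other interior nodes to $X_\alpha$. By minimality of the paths, the enlarged sets remain pairwise non-adjacent in $G^2$. Each $x_{\alpha\beta}$ is adjacent in $G^2$ to $X_\alpha$ and $X_\beta$, and to no other such set or node.

If $\beta$ is a new leaf, then $N[x_{\alpha\beta}]$ meets the two disjoint sets $N[X_\alpha]$ and $N[X_\beta]$. So $x_{\alpha\beta}$ is a tuner for $X_\alpha$. We discard $X_\beta$ and obtain an auxiliary cell for every unmarked $\alpha$. The nodes $x_{\alpha\beta}$ that belong to edges of $F_k$ are called *links*.

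*Step 2: roots.* For marked $\alpha$, the set $X_\alpha$ contains a branch set in the top chosen row and in some chosen column $j$. Distinct marked nodes have distinct columns. Add to $X_\alpha$ the $\ell$ reserved branch sets of column $j$.

From there, follow a $G^2$-path to $u_j$ through the upper part of that column. Stop at the first node $y$ within distance $3$ of $u_j$, and add the path up to $y$ to $X_\alpha$. The distance from $y$ to $u_j$ is $2$ or $3$.

Let $a$ be the neighbor of $u_j$ on a shortest path to $y$. Add also $N(a)\setminus N[u_j]$ to $X_\alpha$. This set is a clique of $G^2$, and it contains $y$ or a neighbor of $y$. Thus $X_\alpha$ is still a core, and it avoids $N[u_j]$. We obtain a cell rooted at $u_j$ with at least $\ell$ nodes.

Each node added to its support lies in column $j$ above the chosen rows, or within distance $2$ of $u_j$. The chosen columns are non-consecutive, and the nodes $u_j$ satisfy the distance hypothesis. Consequently, all supports are at pairwise distance at least $3$, and the cells are disjoint. Moreover, for a link $x=x_{\alpha\beta}$, the set $N[x]$ meets the bodies $R_\alpha$ and $R_\beta$ and no other part of any cell.

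*Step 3: couplings.* A link $x=x_{\alpha\beta}$ affects only the off-diagonal entries $\alpha\beta$ and $\beta\alpha$ in (2). There are two cases.

- If $x$ lies in a body, say $R_\alpha$, the coefficient of $\nu(x)$ is $-\frac12\phi_\alpha(x)(A\phi_\beta)(x)$.
- Otherwise $x$ lies outside all cells, and the coefficient of $\omega(x)$ is $(A\phi_\alpha)(x)(A\phi_\beta)(x)$.

Each mode is constant on its body. By Lemma 3.0.1, the coefficient has absolute value at least $n^{-O(1)}$ in both cases. Prescribe its sign on the edge $\alpha\beta$. Lemma 3.0.2 then simulates every matrix on $F_k$ with these signs, with polynomial overhead.

Given a target $e^{-iK}$ with $\|K\|\le\pi$, compose this simulation with Lemma 5.0.1. We obtain a matrix $L_\mu$ that simulates $K$ through the modes of the rooted cells, with error $1/(2\ell)$. Its norm is $n^{O(1)}$, since $k,\ell\le n$. Lemma 2.0.2 with $\theta=1/\ell$ bounds the error on the roots by $4/\ell$. □

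### Proof of Theorem 5.1

Fix $k\ge1$, and put

$$\ell=\lceil4/\varepsilon\rceil,\qquad m=25k,\qquad b=\Delta^7,\qquad g=(bm+1)(\ell+2m+1).$$

Then $g=O_{\Delta,\varepsilon}(k^2)$. The graph $G^2$ has maximum degree at most $\Delta^2$ and treewidth at least $\operatorname{tw}(G)$. By Korhonen's theorem, it has an induced $g\times g$ grid minor whenever $\operatorname{tw}(G)\ge C_{\Delta,\varepsilon}k^{20}$.

Choose a node $u_j\in B_{1j}$ in every odd column. The ball of radius $6$ around $u_j$ has at most $b$ nodes, so it meets at most $b$ rows and $b$ columns.

Join two odd columns when the ball of one meets the other column. This conflict graph has an orientation with out-degrees at most $b$, so it is $(2b+1)$-colorable. Since $g/2\ge(2b+1)m$, we can choose $m$ odd columns without conflicts. Their balls meet at most $bm$ rows in total. By the choice of $g$, some $\ell+2m$ consecutive rows avoid all these balls. Lemma 5.0.2 now gives an $\varepsilon$-universal set of size $k$, which proves the first claim.

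For the $N\times N$ grid, keep every twentieth horizontal and vertical line. Assign each node on these lines to a nearest junction. The resulting crosses are the branch sets of an induced grid minor of $G^2$, of side $\Omega(N)$. Take the nodes $u_j$ to be the junctions in its first row. Each is at distance at least $10$ from every other branch set. If $N\ge C/\varepsilon$, Lemma 5.0.2 therefore applies with $k=\Omega(N)$, using odd columns and a band that starts in the second row. □
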